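\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}\,}

\title{On a Gaussian reduction for the fourth moment\\ of a random determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Beck's formula for the fourth moment of a determinant whose entries are real and i.i.d.\ with a finite fourth moment. One cofactor expansion yields two first-order differential equations, which reduce the problem to Gaussian entries. The same argument proves Beck's formula for the second moment of a Gram determinant.
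\end{abstract}

\tableofcontents

\section{Introduction}
Throughout, $X_{ij}$ are real i.i.d.\ random variables with a finite fourth moment, mean $m_1$ and central moments $\mu_r=\E(X_{ij}-m_1)^r$. We write $|M|$ for the determinant of $M$, the empty determinant being $1$. For the matrices $A=(X_{ij})_{n\times n}$ and $U=(X_{ij})_{n\times p}$, put
\begin{equation}
f_4(n)=\E|A|^4,\qquad f_4(n,p)=\E|U^TU|^2 .
\end{equation}
As in \cite{Beck}, these numbers are collected in the formal power series
\begin{equation}
F_4(t)=\sum_{n\ge0}\frac{t^n}{n!^2}f_4(n),\qquad
F_4(t,\omega)=\sum_{n\ge p\ge0}\frac{(n-p)!}{n!\,p!}\,t^p\omega^{n-p}f_4(n,p).
\end{equation}
Both series are known in closed form. The earlier work falls into three stages.
\begin{enumerate}
\item For symmetrically distributed entries, Nyquist, Rice and Riordan \cite{NRR} found $F_4(t)$ and Dembo \cite{Dembo} found $F_4(t,\omega)$. For Gaussian entries with any mean, the moments are those of a non-central Wishart determinant \cite[Theorem 10.3.7]{Muirhead}.

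\item Beck \cite{Beck} solved the general case. For $F_4(t)$, he centers the entries, sorts products of four minors into some thirty classes, and evaluates them by repeated Laplace expansion. For $F_4(t,\omega)$, he solves a further system of nine recurrences.

\item Beck, Lv and Potechin \cite[Section 3]{BLP} gave the simplest derivation of $F_4(t)$ that we know of, using \textbf{marked permutation tables} (the technique is developed in \cite[Chapter 2]{Thesis}). They classify the columns of such tables, split off the singly marked ones, and enumerate four remaining families. One family is counted by a bijection with decorated derangements, and the other three by covering and swapping constructions. The Gram case is not reproved in \cite{BLP}.
\end{enumerate}

\subsection*{Main results}
We prove both theorems of \cite{Beck} without classifying or enumerating terms. To state them, abbreviate
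\begin{equation}
\tau=\mu_2^2t,\qquad \xi=1+m_1\mu_3t,\qquad z=\frac{\omega}{1-\omega-\tau}.
\end{equation}

\begin{theorem}[Beck]\label{ThmSquare}
For real i.i.d.\ entries with a finite fourth moment,
\begin{equation}
F_4(t)=\frac{e^{t(\mu_4-3\mu_2^2)}}{(1-\tau)^3}
\left(\xi^4+\frac{6m_1^2\mu_2t\,\xi^2}{1-\tau}+m_1^4t\,\frac{1+7\tau+4\tau^2}{(1-\tau)^2}\right).
\end{equation}
\end{theorem}

\begin{example}[Exponential distribution]
For $(m_1,\mu_2,\mu_3,\mu_4)=(1,1,2,9)$, the series begins $1+24t+240t^2+1440t^3$. This gives $f_4(n)=24,\ 960,\ 51840$ for $n=1,2,3$, as tabulated in \cite{Beck}.
\end{example}

\begin{theorem}[Beck]\label{ThmGram}
For real i.i.d.\ entries with a finite fourth moment,
\begin{equation}
\begin{split}
F_4(t,\omega)=\frac{e^{t(\mu_4-3\mu_2^2)}}{(1-\tau)^2(1-\omega-\tau)}
\bigg(&\xi^4+\frac{2m_1^2\mu_2t\,(3+z)\,\xi^2}{1-\tau}\\
&+m_1^4t\,\frac{1+7\tau+4\tau^2+(1+5\tau+2\tau^2)z+2\tau z^2}{(1-\tau)^2}\bigg).
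\end{split}
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{ThmSquare} is written in the form used in \cite{BLP}. The statements in \cite{Beck} result from taking $(1-\tau)^{-2}$ out of the large brackets. The constants $p_k$ and $\tilde p_k$ listed there are the coefficients of
\begin{align*}
1+\sum_{k=1}^6p_kt^k&=(1-\tau)^2\xi^4+6m_1^2\mu_2t(1-\tau)\xi^2+m_1^4t(1+7\tau+4\tau^2),\\
\sum_{k=1}^4\tilde p_kt^k&=2\mu_2t(1-\tau)\xi^2+m_1^2t(1+5\tau+2\tau^2).
\end{align*}
\end{remark}

The idea is to replace $|A|$ by $|A|+(x-1)|B|$, where $B$ is the centered matrix and $x$ is a new variable. In the generating function, a change of $\mu_4$ then produces an exponential factor, and a change of $\mu_3$ only translates $x$. We may therefore move $\mu_3$ and $\mu_4$ to their Gaussian values, where the moment follows from ``volume equals base times height''.

\begin{remark}
Several ingredients have precedents, although we prove all that we use. Centering is the first step of \cite{Beck}. The equation $\partial F_4/\partial\mu_4=tF_4$ is attributed there to Pr\'ekopa \cite{Prekopa} and Dembo \cite{Dembo}. The powers of $\xi$ are explained in \cite{BLP} by singly marked columns, and our equation for $\mu_3$ is an analytic counterpart of that observation. A comparison with Gaussian entries, carried out on tables, is used for the centered sixth moment in \cite[Section 4]{BLP}. Lemma \ref{LemGauss} is the classical Wishart computation. Our contribution is the reduction in Propositions \ref{PropSquare} and \ref{PropGram}, which lets that one computation replace all the enumeration, including the formulae of \cite{NRR} and \cite{Dembo}.
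\end{remark}

\section{Proof of Theorem \ref{ThmSquare}}
\subsection{Formal expectation}
In both theorems, multiplying the entries by $\lambda$ acts on each side as $t\mapsto\lambda^4t$. We therefore assume $\mu_2=1$ from now on, so that $\tau=t$. The degenerate case $\mu_2=0$ follows by adding independent signs $\pm\varepsilon$ to the entries and letting $\varepsilon\to0$, since all coefficients are polynomials in the moments.

\begin{definition}[$Y_{ij},\mathbb{E}$]
Put $Y_{ij}=X_{ij}-m_1$. If $P$ is a polynomial of degree at most four in each $Y_{ij}$, then $\E P$ is computed by linearity from
\begin{equation}\label{EqE}
\E\prod_{i,j}Y_{ij}^{k_{ij}}=\prod_{i,j}\mu_{k_{ij}},\qquad(\mu_0,\mu_1,\mu_2)=(1,0,1).
\end{equation}
We regard the $Y_{ij}$ as indeterminates and take \eqref{EqE} as the definition of $\mathbb{E}$ for all real $\mu_3,\mu_4$, whether or not these are the moments of a distribution.
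\end{definition}

Write $[Y_{ij}^r]P$ for the coefficient of $Y_{ij}^r$ in $P$, which is a polynomial in the other variables. The product rule applied to \eqref{EqE} gives
\begin{equation}\label{EqProd}
\partial_{\mu_r}\E P=\sum_{i,j}\E[Y_{ij}^r]P,\qquad r=3,4.
\end{equation}

\subsection{Transport equation}
\begin{definition}[$D_n,\Phi,N$]
Let $B_n=(Y_{ij})_{n\times n}$ and $A_n=(Y_{ij}+m_1)_{n\times n}$, and set
\begin{equation}
D_n=|A_n|+(x-1)|B_n|,\qquad \Phi(t;x)=\sum_{n\ge0}\frac{t^n}{n!^2}\,\E D_n^4 .
\end{equation}
In particular, $D_0=x$ and $\Phi(t;1)=F_4(t)$. Let $N(t;x)$ be the value of $\Phi(t;x)$ at $(\mu_3,\mu_4)=(0,3)$, that is, for standard Gaussian $Y_{ij}$.
\end{definition}

\begin{lemma}\label{LemCof}
For $n\ge1$ we have $D_n=Y_{nn}D_{n-1}+R$, where $R$ is free of $Y_{nn}$ and has degree at most one in each $Y_{ij}$. Setting the last row and column of $B_n$ to zero turns $R$ into $m_1\partial_xD_{n-1}$.
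\end{lemma}
\begin{proof}
The first claim is the cofactor expansion of $|A_n|$ and $|B_n|$. If the last row and column of $B_n$ vanish, then $R=D_n=|A_n|$, and the last row and column of $A_n$ are filled with $m_1$. Subtracting the last row from the others gives $|A_n|=m_1|B_{n-1}|=m_1\partial_xD_{n-1}$.
\end{proof}

\begin{proposition}\label{PropSquare}
$F_4(t)=e^{t(\mu_4-3)}\,N(t;\,1+m_1\mu_3t)$.
\end{proposition}
\begin{proof}
Let $n\geq1$. Permuting the rows or columns of $B_n$ changes at most the sign of $D_n$. Hence, for $P=D_n^4$, all $n^2$ terms of \eqref{EqProd} are equal, and Lemma \ref{LemCof} gives
\begin{equation}
\partial_{\mu_4}\E D_n^4=n^2\,\E D_{n-1}^4,\qquad
\partial_{\mu_3}\E D_n^4=4n^2\,\E D_{n-1}^3R .
\end{equation}
The variables of the last row and column occur in $D_{n-1}^3R$ with degree at most one. Since $\mu_1=0$, setting them to zero does not change the expectation. Thus
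\begin{equation}
4\,\E D_{n-1}^3R=4m_1\E D_{n-1}^3\,\partial_xD_{n-1}=m_1\partial_x\E D_{n-1}^4 .
\end{equation}
Multiplying by $t^n/n!^2$ and summing, we obtain
\begin{equation}\label{EqPDE}
\partial_{\mu_4}\Phi=t\,\Phi,\qquad \partial_{\mu_3}\Phi=m_1t\,\partial_x\Phi .
\end{equation}
The coefficients of $\Phi$ are polynomials in $x,\mu_3,\mu_4$, so $e^{-t(\mu_4-3)}\Phi(t;x-m_1\mu_3t)$ is a well-defined series in $t$. By \eqref{EqPDE}, its derivatives in $\mu_3$ and $\mu_4$ vanish. It therefore equals its value at $(\mu_3,\mu_4)=(0,3)$, which is $N(t;x)$. Now put $x=1+m_1\mu_3t$.
\end{proof}

\subsection{Gaussian volumes}
\begin{lemma}\label{LemGauss}
Let $g_1,\dots,g_p$ be independent standard Gaussian vectors in $\mathbb{R}^n$, where $1\le p\le n$, and let $b\in\mathbb{R}^n$ and $x\in\mathbb{R}\setminus\{0\}$. The $p$-volume of the parallelepiped spanned by $xg_1+b,g_2,\dots,g_p$ has fourth moment
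\begin{equation}
\Big(n(n+2)x^4+2(n+2)x^2\|b\|^2+\|b\|^4\Big)\frac{(n-1)!\,(n+1)!}{(n-p)!\,(n-p+2)!}.
\end{equation}
\end{lemma}
\begin{proof}
Recall that a $\chi^2_k$ variable has mean $k$ and second moment $k(k+2)$. Squaring $\|xg_1+b\|^2=x^2\|g_1\|^2+2x\langle g_1,b\rangle+\|b\|^2$ shows that the first factor is $\E\|xg_1+b\|^4$. Each further vector $g_j$ multiplies the volume by its distance from the span of the preceding vectors, which almost surely has dimension $j-1$. Conditionally on those vectors, the squared distance is $\chi^2_{n-j+1}$. This contributes $\prod_{k=n-p+1}^{n-1}k(k+2)$, which is the second factor.
\end{proof}

\subsection{Conclusion}
Let the $Y_{ij}$ be standard Gaussian, let $u=(1,\dots,1)^T\in\mathbb{R}^n$, and fix an orthogonal matrix $Q$ with first column $u/\sqrt n$. The columns $g_1,\dots,g_n$ of $B_nQ$ are independent standard Gaussian vectors. Since $A_n=B_n+m_1uu^T$, the matrix $A_nQ$ is obtained from $B_nQ$ by adding $b=m_1\sqrt n\,u$ to the first column. By linearity in that column,
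\begin{equation}
D_n=\pm\det(xg_1+b,\,g_2,\dots,g_n).
\end{equation}
Lemma \ref{LemGauss} with $p=n$ and $\|b\|^2=m_1^2n^2$ gives the following identity of polynomials in $x$, which also holds for $n=0$:
\begin{equation}
\frac{\E D_n^4}{n!^2}=\binom{n+2}{2}\big(x^4+2nm_1^2x^2\big)+n^2\binom{n+1}{2}m_1^4 .
\end{equation}
As $\sum_n\binom{n+2}{2}t^n=(1-t)^{-3}$, it follows that
\begin{equation}
\begin{split}
N(t;x)&=\big(x^4+2m_1^2x^2\,t\partial_t\big)\frac1{(1-t)^3}+m_1^4\,(t\partial_t)^2\frac{t}{(1-t)^3}\\
&=\frac{x^4}{(1-t)^3}+\frac{6m_1^2t\,x^2}{(1-t)^4}+m_1^4t\,\frac{1+7t+4t^2}{(1-t)^5}.
\end{split}
\end{equation}
Inserting this into Proposition \ref{PropSquare} proves Theorem \ref{ThmSquare}. \qed

\section{Proof of Theorem \ref{ThmGram}}
\subsection{Cauchy--Binet formula}
For an $n\times p$ matrix $M$ and a $p$-element set $I\subseteq\{1,\dots,n\}$, let $M_I$ be the square submatrix with rows in $I$. The Cauchy--Binet formula states that $|M^TM|=\sum_I|M_I|^2$. This number is the squared $p$-volume of the parallelepiped spanned by the columns of $M$.

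\begin{definition}[$D_I,\Gamma_{n,p},\Phi,N$]
Let $V=(Y_{ij})_{n\times p}$ and $U=(Y_{ij}+m_1)_{n\times p}$, and set
\begin{gather}
D_I=|U_I|+(x-1)|V_I|,\qquad \Gamma_{n,p}=\sum_ID_I^2,\\
\Phi(t,\omega;x)=\sum_{n\ge p\ge0}\frac{(n-p)!}{n!\,p!}\,t^p\omega^{n-p}\,\E\Gamma_{n,p}^2 .\label{EqPhiGram}
\end{gather}
In particular, $\Gamma_{n,0}=x^2$ and $\Phi(t,\omega;1)=F_4(t,\omega)$. Let $N(t,\omega;x)$ be the value of $\Phi(t,\omega;x)$ at $(\mu_3,\mu_4)=(0,3)$.
\end{definition}

\subsection{Transport equation}
\begin{proposition}\label{PropGram}
$F_4(t,\omega)=e^{t(\mu_4-3)}\,N(t,\omega;\,1+m_1\mu_3t)$.
\end{proposition}
\begin{proof}
Let $n\ge p\ge1$. The variable $Y_{np}$ occurs in $D_I$ only if $n\in I$. In that case Lemma \ref{LemCof}, applied to $V_I$, gives $D_I=Y_{np}D_{I\setminus\{n\}}+R_I$, where $D_{I\setminus\{n\}}$ is formed from the first $p-1$ columns. Hence
\begin{equation}
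\Gamma_{n,p}=Y_{np}^2\,\Gamma_{n-1,p-1}+Y_{np}L+(\text{terms free of }Y_{np}),\qquad
L=2\sum_{I\ni n}D_{I\setminus\{n\}}R_I .
\end{equation}
By the same lemma, $L$ has degree at most one in each variable of the last row and column of $V$, and setting these variables to zero turns $L$ into $m_1\partial_x\Gamma_{n-1,p-1}$. None of them occurs in $\Gamma_{n-1,p-1}$. Since $\Gamma_{n,p}$ is invariant under permutations of rows and of columns, \eqref{EqProd} and $\mu_1=0$ give
\begin{align}
\partial_{\mu_4}\E\Gamma_{n,p}^2&=np\,\E\Gamma_{n-1,p-1}^2,\\
\partial_{\mu_3}\E\Gamma_{n,p}^2&=2np\,\E\Gamma_{n-1,p-1}L=np\,m_1\partial_x\E\Gamma_{n-1,p-1}^2 .
\end{align}
In \eqref{EqPhiGram}, $np$ times the weight of $(n,p)$ equals $t$ times the weight of $(n-1,p-1)$. Thus $\Phi(t,\omega;x)$ satisfies \eqref{EqPDE}, and the proof ends as in Proposition \ref{PropSquare}.
\end{proof}

\subsection{Conclusion}
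Let the $Y_{ij}$ be standard Gaussian, and fix a $p\times p$ orthogonal matrix $Q$ whose first column has all entries $1/\sqrt p$. The columns $g_1,\dots,g_p$ of $VQ$ are independent standard Gaussian vectors, and $UQ$ is obtained by adding $b=m_1\sqrt p\,u$ to the first of them. Therefore $D_I=\pm|M_I|$ for $M=(xg_1+b,g_2,\dots,g_p)$, and so $\Gamma_{n,p}=|M^TM|$. Lemma \ref{LemGauss} with $\|b\|^2=m_1^2np$ gives
\begin{equation}\label{EqCoef}
\frac{(n-p)!}{n!\,p!}\,\E\Gamma_{n,p}^2=\binom{n+2}{p}\big(x^4+2pm_1^2x^2\big)+np\binom{n+1}{p-1}m_1^4 .
\end{equation}
This also holds for $p=0$, where the last term is zero. To sum \eqref{EqCoef}, put
\begin{equation}
W=\sum_{n\ge p\ge0}\binom{n+2}{p}t^p\omega^{n-p}=\sum_{d\ge0}\frac{\omega^d}{(1-t)^{d+3}}
=\frac1{(1-t)^2(1-\omega-t)}=\frac{1+z}{(1-t)^3}.
\end{equation}
The operators $t\partial_t$ and $t\partial_t+\omega\partial_\omega$ multiply $t^p\omega^{n-p}$ by $p$ and by $n$, respectively. Hence
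\begin{equation}\label{EqN}
N(t,\omega;x)=x^4W+2m_1^2x^2\,t\partial_tW+m_1^4\,t\partial_t(t\partial_t+\omega\partial_\omega)(tW).
\end{equation}
Using $(1-t)\partial_tz=\omega\partial_\omega z=z(1+z)$, we find
\begin{equation}
t\partial_tW=tW\,\frac{3+z}{1-t},\qquad
(t\partial_t+\omega\partial_\omega)(tW)=tW\,\frac{1+2t+z}{1-t},
\end{equation}
and then
\begin{equation}
\begin{split}
t\partial_t(t\partial_t+\omega\partial_\omega)(tW)
&=tW\,\frac{(1+2t+z)(1+3t+tz)+2t(1-t)+tz(1+z)}{(1-t)^2}\\
&=tW\,\frac{1+7t+4t^2+(1+5t+2t^2)z+2tz^2}{(1-t)^2}.
\end{split}
\end{equation}
Substituting these into \eqref{EqN} and applying Proposition \ref{PropGram} proves Theorem \ref{ThmGram}. \qed

\section{Final remarks}
The derivation of \eqref{EqPDE} uses only the two highest coefficients of $(Y_{nn}D_{n-1}+R)^4$. For any even $k\ge4$ and entries with a finite $k$-th moment, it shows in the same way that the generating function of $\E D_n^k$ satisfies $\partial_{\mu_k}\Phi=t\Phi$ and $\partial_{\mu_{k-1}}\Phi=m_1t\,\partial_x\Phi$. This agrees with the way $\mu_5$ and $\mu_6$ enter the general sixth moment found by Beck, Lv and Potechin \cite[Theorem 1]{BLP6}. It does not reprove their result: for $k=6$, the two equations leave the dependence on $\mu_3$ and $\mu_4$ undetermined.

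\end{document}
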